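# Identity Testing of Hidden Markov Models from a Single Trajectory without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric Markov chain can be tested against a reference with a trajectory whose length is about the square root of its number of parameters. We determine what happens when the states are hidden. Consider hidden Markov models with $k$ states and $m$ letters, separated by $\varepsilon$ in Rényi divergence rate. We prove that the minimax trajectory length for identity testing is $\widetilde\Theta(k(k+m)/\varepsilon)$, so the square-root saving disappears. The upper bound holds for every null hypothesis, simple or composite, and needs no stationarity, mixing or identifiability. For small $\varepsilon$, the lower bound already holds when the reference is i.i.d. uniform. Over a fixed alphabet and at a fixed separation, uniformity testing is subquadratic and takes $k^{2-\Theta(\varepsilon/\log m)}$ letters. The exact threshold for exponentially small error is then $k^{2-\varepsilon/\log m+o(1)}$.

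## 1 Introduction

Hidden Markov models (HMMs) are a standard description of sequential data with latent structure. They are often checked against one long recording, which cannot be restarted and need not be in equilibrium. For fully observed chains, a line of work beginning with Daskalakis et al. (2018) has studied how long this recording must be. For hidden chains, we know of no corresponding minimax theory.

**Goal.** We observe $n$ letters from an unknown HMM with $k$ states and $m$ letters, started in an unknown state. We seek the smallest $n$ for which one can decide whether the source equals a reference model or is $\varepsilon$-far from it.

**Our Approach.** Let $\mathcal L_k(x)$ be the largest probability that any $k$-state HMM assigns to the word $x$. Let $\mathcal L_{\mathcal Q}(x)$ be the same quantity for the null class $\mathcal Q$. At level $\delta$, we reject when

$$
\frac{\mathcal L_k(X)}{\sum_x\mathcal L_k(x)}>\frac{\mathcal L_{\mathcal Q}(X)}{\delta}.
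$$

Tests of this form are classical in universal coding. We show that this one is minimax optimal up to logarithmic factors.

**Intuition.** Visible chains are cheap to test because the same transition probability is soon used twice, and the tester can see the repetition. One hidden bit lets a source reveal only the product of two parameters, which conceals the repetition.

Two difficulties stand in the way of matching upper bounds.

1. A divergence rate is an asymptotic quantity. Without mixing, two models that are far apart in rate may agree for a long time, and this time must be bounded.
2. Counting parameters is wasteful on a small alphabet. A dense transition matrix has $k^2$ entries, but each letter carries very little information about them.

**Contributions.**

- **Testing any property.** Every class of HMMs with at most $k$ states can be tested with $\widetilde O(k(k+m)/\varepsilon)$ letters. The same length suffices for maximum likelihood estimation in divergence rate (Corollary 1).
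- **Minimax optimality.** This length is necessary for identity testing, up to logarithms, for every alphabet size. For small $\varepsilon$ it is also necessary for testing uniformity or independence (Theorem 2).
- **Small alphabets.** For fixed $m$ and $\varepsilon$, uniformity testing takes $k^{2-\Theta(\varepsilon/\log m)}$ letters. We find the exact exponent for testing with exponentially small error, and for universal compression (Theorems 4 and 5).

*Note for Practitioners:* The test has level $\delta$ at every sample size and needs no estimate of a mixing time. Its statistic is expensive in general. Remark 2 gives a variant that runs in polynomial time for fixed $m$ and $\varepsilon$.

*Plan of the paper:* Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the minimax result, Section 5 treats small alphabets, and Section 6 concludes. Complete proofs are in the appendices.

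## 2 Background and Related Research

Daskalakis et al. (2018) introduced single-trajectory identity testing under a distance based on Kazakos (1978). For symmetric chains on $m$ states, they proved a lower bound $\Omega(m/\varepsilon)$ and an upper bound $\widetilde O(m/\varepsilon)$ plus a hitting-time term. Cherapanamjeri and Bartlett (2019) obtained $\widetilde O(m/\varepsilon^4)$ without hitting times, and Fried and Wolfer (2022) treated reversible chains. Wolfer and Kontorovich (2020) and Sethi et al. (2026) study ergodic chains under other criteria. In all of these works the states are observed.

For HMMs, the testing literature is mostly asymptotic. The likelihood ratio statistic can diverge under the null (Gassiat and Keribin, 2000). Universal codes nevertheless give consistent tests and order estimators (Liu and Narayan, 1994; Gassiat and Boucheron, 2003; Ryabko and Astola, 2006). Our test belongs to this family and uses the code of Shtarkov (1987). Kiefer and Sistla (2016) distinguish two known HMMs, and Abraham et al. (2023) find estimation limits for two hidden states. Han et al. (2024) bound prediction risk through compression. Their bounds match when $m\ge k$ or when $n$ exceeds a large power of $k$, which leaves out the range covered by our Theorem 5.

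Several of our tools have precedents.

- Lemma 1 is related to inequalities for matrix pressure (Morris, 2016) and to the use of diagonal entries for joint spectral radii (Bui, 2022).
- Lemma 2 is the method of types (Csiszár, 1998).
- Lemma 3 builds on the sampling argument of Maurey and of Lipton and Young (1994).
- Parities were placed inside automata and HMMs to prove computational hardness (Kearns et al., 1994; Mossel and Roch, 2006; Sharan et al., 2018). We use them for statistical lower bounds. These combine a censored block model (Abbe et al., 2014), the second-moment method as in Paninski (2008), and a forest argument from hashing (Czech et al., 1992).

**Open question.** Cherapanamjeri and Bartlett (2019, Question 3) ask how to measure distance between sequential models richer than Markov chains, and which assumptions make testing them efficient. We answer the statistical part for HMMs: (i) is any assumption needed beyond a bound on the number of states, and (ii) what is the optimal trajectory length?

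## 3 Problem Formulation

Logarithms are natural, $[m]=\{1,\dots,m\}$ with $m\ge2$, and $c,C,k_0$ are positive universal constants. The notation $\widetilde O,\widetilde\Theta$ hides logarithms of $k$, $m$ and $1/\varepsilon$. Throughout,

$$
d=k(k+m),\qquad M=\max\{k,m\},\qquad \Delta=\frac{\log m}{\log M}.
$$

A $k$-state HMM $P$ consists of stochastic matrices $A\in\mathbb R^{k\times k}$ and $F\in\mathbb R^{k\times m}$. From $S_0=i$, it draws $S_t\sim A(S_{t-1},\cdot)$ and emits $X_t\sim F(S_t,\cdot)$. Put $P_x(i,j)=A(i,j)F(j,x)$, and for a word $w=x_1\cdots x_n$ put $P_w=P_{x_1}\cdots P_{x_n}$. The probability of $w$ from state $i$ is $P^i(w)=\sum_jP_w(i,j)$.

Duplicating states turns a smaller model into a $k$-state model with the same laws. We write $U$ for the i.i.d. uniform source and $\mathcal I$ for the class of all i.i.d. sources.

### 3.1 Definitions

**Definition 1.** The affinity and the Rényi divergence rate of order $1/2$ are

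$$
\rho_n(P,Q)=\max_{i,j}\sum_{w\in[m]^n}\sqrt{P^i(w)Q^j(w)},\qquad
D(P,Q)=\liminf_{n\to\infty}-\frac2n\log\rho_n(P,Q).
$$

**Remark 1.** Suppose the states are visible, with transition matrices $A$ and $A'$. Then $\rho_n$ is the largest row sum of $(\sqrt{A\circ A'})^n$, where the product and the root are entrywise. Hence $D=-2\log(1-\mathrm{Dist})$, where $\mathrm{Dist}$ is the distance of Daskalakis et al. (2018).

**Definition 2.** Let $\mathcal Q$ be a class of $r$-state HMMs. A possibly randomized test of $X=(X_1,\dots,X_n)$ has *error $\delta$ at separation $\varepsilon$* if, from every initial state:

- it rejects with probability at most $\delta$ under every $Q\in\mathcal Q$;
- it accepts with probability at most $\delta$ under every $k$-state $P$ with $\inf_{Q\in\mathcal Q}D(P,Q)\ge\varepsilon$.

Let $n^*(\mathcal Q,k,\varepsilon)$ be the least $n$ that admits error $1/3$. For a single reference we write $n^*(Q,k,\varepsilon)$.

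Set $\mathcal L_{\mathcal Q}(x)=\sup_{Q\in\mathcal Q}\max_jQ^j(x)$, and define $\mathcal L_k$ in the same way for the class of all $k$-state HMMs. With $\Lambda_n=\log\sum_{x\in[m]^n}\mathcal L_k(x)$, our test is:

$$
\text{reject if and only if}\quad \mathcal L_k(X)>\delta^{-1}e^{\Lambda_n}\mathcal L_{\mathcal Q}(X). \tag{1}
$$

## 4 Theoretical Results

### 4.1 Finite-Sample Guarantee

Define

$$
\Gamma_n(k)=\log(2k)+d\log\big(e(1+2n/d)\big),\qquad B_n=kr\big(2\log(nkr)+\varepsilon\big).
$$

In $\Gamma_n(r)$, the number $d$ is replaced by $r(r+m)$. Let $\kappa_n=\log r$ if $\mathcal Q$ is a single model, and $\kappa_n=\Gamma_n(r)$ otherwise.

**Theorem 1.** *We have $\Lambda_n\le\Gamma_n(k)$. For every class $\mathcal Q$ of $r$-state HMMs, test (1) has error $\delta$ at separation $\varepsilon$ whenever*

$$
\varepsilon n\ge\Lambda_n+B_n+2\kappa_n+3\log(1/\delta). \tag{2}
$$

Here $\Lambda_n$ pays for not knowing the alternative, and $\kappa_n$ pays for the size of the null. The term $B_n$ takes the place of a mixing time.

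*Proof sketch.* **Step I.** Run $P$ and $Q$ side by side. A loop at a pair of hidden states can be repeated forever, so loops obey the asymptotic rate at every finite length.

**Step II.** Every path of pairs splits into at most $kr$ loops joined by single steps. Counting the splittings gives $\rho_n^2\le e^{B_n-\varepsilon n}$.

**Step III.** The method of types replaces $\mathcal Q$ by a finite subclass, and Step II applies to each member. ∎

**Corollary 1.** *Let $r\le k$, $\varepsilon\le1$ and*

$$
n\ge\frac C\varepsilon\Big(d\log\frac d\varepsilon+\log\frac1\delta\Big).
$$

1. *Test (1) has error $\delta$ at separation $\varepsilon$ for every $\mathcal Q$. If $r=1$, then $\log(d/\varepsilon)$ can be replaced by $\log(2/\varepsilon)$.*
2. *If the source $P$ has $k$ states and $\widehat P$ attains $\mathcal L_k(X)$, then $D(P,\widehat P)<\varepsilon$ with probability at least $1-\delta$.*

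### 4.2 Examples

**Example 1 (Number of states).** Taking $\mathcal Q$ to be all $r$-state HMMs gives a finite-sample test of order. No lower bound on transition probabilities or singular values is required.

**Example 2 (Presence of latent structure).** Taking $\mathcal Q=\mathcal I$ tests independence. Taking $\mathcal Q$ to be all visible Markov chains, so that $r=m$, tests the Markov property.

### 4.3 Optimality of the Trajectory Length

**Theorem 2.** *Let $k\ge k_0$ and $m\ge2$.*

1. *If $\varepsilon\le\Delta/60$, then both $n^*(U,k,\varepsilon)$ and $n^*(\mathcal I,k,\varepsilon/6)$ are at least $cd/\varepsilon$.*
2. *If $3\le r\le k$ and $\varepsilon\le1$, then some $r$-state HMM $Q$ has $n^*(Q,k,\varepsilon)\ge ckr/(\varepsilon\log k)$.*

*Proof sketch.* **Step I.** We store about $d$ random signs in the transition or emission matrix. The source emits two uniform addresses, followed by a letter biased toward the product of the two signs.

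**Step II.** A second-moment computation shows that this mixture looks uniform for $cd/\varepsilon$ steps.

**Step III.** For the second part, the reference limits the number of ones and the alternative limits the gaps between ones. Both look i.i.d. for a long time. ∎

**Corollary 2.** *For $k\ge k_0$, $m\ge2$ and $\varepsilon\le1/60$,*

$$
\frac{c\,k(k+m)}{\varepsilon\log k}\;\le\;\sup_{Q\text{ with }k\text{ states}}n^*(Q,k,\varepsilon)\;\le\;\frac{C\,k(k+m)}{\varepsilon}\log\frac{km}{\varepsilon}.
$$

*If $\varepsilon\le\Delta/60$, then also $cd/\varepsilon\le n^*(U,k,\varepsilon)\le Cd\log(2/\varepsilon)/\varepsilon$.*

The upper bounds are Corollary 1. For the first lower bound, use Theorem 2(1) when $m\ge k$, and Theorem 2(2) with $r=k$ otherwise. In particular, for $m\ge k$ and fixed $\varepsilon\le 1/60$, uniformity testing takes $\Theta(km)$ letters.

## 5 Small Alphabets

The restriction on $\varepsilon$ in Theorem 2(1) cannot be removed. The reason is the following bound on $\Lambda_n$, which remains useful when there are far fewer letters than parameters.

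**Theorem 3.** *Let $b\in(0,1]$, $\eta\in(0,1/2]$ and $s=\lceil2\eta^{-2}(M/\eta)^b\log(2n)\rceil$. Then*

$$
\Lambda_n\le(1-b)\,n\log m+8\eta n+2ks\log M+\log k .
$$

*Proof sketch.* **Step I.** Fix a word. Replace each row of $A$ and $F$ by $s$ samples from it, mixed with a little uniform noise.

**Step II.** Consider one step of the backward recursion for the likelihood. If no choice is much more valuable than average, the samples approximate the average well. Otherwise the uniform noise finds the valuable choice often enough.

**Step III.** By induction, the likelihood is at most $e^{8\eta n}$ times the $b$-th power of a sparse likelihood. It remains to count the sparse models. ∎

**Theorem 4.**

1. *If $\Delta\le\varepsilon\le\log m$ and $Q$ has $r\le k$ states, then*
$$n^*(Q,k,\varepsilon)\le Ck\big(r+M^{1-\varepsilon/\log m}\big)\log^6(2M).$$
2. *If $\varepsilon\le(\log m)/8$, then $n^*(U,k,\varepsilon)\ge k^{2-8\varepsilon/\log m}/(400m^4)$.*

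The exponent in the first part is exact once exponentially small error is required. It is also exact for compression. Let $\mathrm{Red}_n=\min_\mu\max_{P,i}\mathrm{KL}(P^i\|\mu)$ be the minimax redundancy of $k$-state HMMs on words of length $n$.

**Theorem 5.** *Fix $m$, $a>0$ and $\varepsilon\in(0,\log m)$. Let $n=\lceil k^a\rceil$ and $k\to\infty$.*

1. *If $a>2-\varepsilon/\log m$, then $U$ can be tested at separation $\varepsilon$ with error $e^{-\Omega(n)}$. If $a<2-\varepsilon/\log m$, then every test with power at least $1/2$ against all such alternatives has level at least $e^{-o(n)}$.*
2. *Both $\mathrm{Red}_n/(n\log m)$ and $\Lambda_n/(n\log m)$ converge to $\min\{1,(2-a)_+\}$.*

For binary HMMs, the optimal average excess log-loss therefore falls linearly in $\log n$, from one bit at $n=k$ to zero at $n=k^2$.

**Remark 2 (Computation).** The proof of Theorem 1 is unchanged if $\mathcal L_k$ is replaced by a pointwise upper bound and $\Lambda_n$ by an upper bound on the logarithm of its sum. Cut $x$ into blocks $w_t$ of length $\ell=\lceil2\varepsilon^{-1}\log k\rceil$, with $\ell$ dividing $n$. Then

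$$
P^i(x)\le\prod_t\sum_jP^j(w_t)\le k^{n/\ell}\max_p\prod_tp(w_t),
$$

where $p$ ranges over distributions on blocks. The right side is computed from block counts, and the logarithm of its sum is at most $\varepsilon n/2+m^\ell\log(n+1)$. For fixed $m$ and $\varepsilon$, identity testing thus takes time polynomial in $k$ and $r$.

## 6 Conclusions

A bound on the number of hidden states suffices for testing any property of an HMM from one trajectory. The minimax length for identity testing is the number of parameters divided by $\varepsilon$, up to logarithms. On small alphabets, simple references can be tested faster because every likelihood is controlled by a sparse one.

**Limitations and future outlooks.** Corollary 2 leaves logarithmic gaps. At constant error, Theorem 4 places the coefficient of $\varepsilon/\log m$ in the exponent between $1$ and $8$, and we have not determined it. A test with running time polynomial in both $k$ and $1/\varepsilon$ is unlikely, since small HMMs generate noisy parities (Mossel and Roch, 2006).

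## Appendix A: Proofs

We use three lemmas, proved in Appendix B.

**Lemma 1.** *If $P$ has $k$ states, $Q$ has $r$ states and $D(P,Q)\ge\varepsilon$, then $\rho_n(P,Q)\le e^{(B_n-\varepsilon n)/2}$ for all $n\ge1$.*

**Lemma 2.** *Every nonempty class $\mathcal Q$ of $r$-state HMMs contains a list $(Q_\tau)$ of at most $e^{\Gamma_n(r)}/(2r)$ models such that $\mathcal L_{\mathcal Q}(x)\le2\sum_{\tau,j}Q_\tau^j(x)$ for all $x\in[m]^n$.*

For the parameters of Theorem 3, call a probability vector *sparse* if it equals $(1-\eta)$ times the empirical distribution of $s$ points plus $\eta$ times the uniform distribution.

**Lemma 3.** *Let $p$ be a distribution on at most $M$ points, let $\varphi_1,\dots,\varphi_n\ge0$ be functions of those points, and let $\alpha=1/b$. Some sparse $\hat p$ satisfies*

$$
\sum_l\hat p(l)\varphi_t(l)^\alpha\ge(1-\eta)^{1+\alpha}\Big(\sum_lp(l)\varphi_t(l)\Big)^\alpha\qquad\text{for all }t.
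$$

The lower bounds also use two facts.

**(F1)** If a mixture of alternatives is at total variation distance less than $1/3$ from a null law on $n$ letters, then $n^*>n$.

**(F2)** Suppose $P$ emits i.i.d. rounds of $\ell$ letters, after finishing at most one partial round. Suppose $Q$ is i.i.d., and one round of $P$ has affinity at most $\rho$ with $\ell$ letters of $Q$. Then $D(P,Q)\ge(2/\ell)\log(1/\rho)$. Indeed, discarding letters cannot decrease affinity, and affinity is multiplicative over independent rounds.

### A.1 Proof of Theorem 1

Apply Lemma 2 to the class of all $k$-state HMMs and sum over $x$. This gives $\Lambda_n\le\Gamma_n(k)$.

On the rejection region, $Q^j(x)\le\mathcal L_{\mathcal Q}(x)\le\delta e^{-\Lambda_n}\mathcal L_k(x)$ for all $Q\in\mathcal Q$. Summing over $x$ bounds the level by $\delta$.

Now let $D(P,Q)\ge\varepsilon$ for all $Q\in\mathcal Q$. For $t>0$,

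$$
P^i\big(P^i(X)\le t\mathcal L_{\mathcal Q}(X)\big)\le\sqrt t\sum_x\sqrt{P^i(x)\mathcal L_{\mathcal Q}(x)}\le\sqrt t\,e^{\kappa_n}e^{(B_n-\varepsilon n)/2}. \tag{3}
$$

The last step uses Lemma 2, subadditivity of the square root, and Lemma 1. For a single reference, use $\mathcal L_{\mathcal Q}\le\sum_jQ^j$ in place of Lemma 2.

Since $P^i\le\mathcal L_k$, acceptance implies the event in (3) with $t=e^{\Lambda_n}/\delta$. Under (2), its probability is at most $\delta$. ∎

### A.2 Proof of Corollary 1

We have $\kappa_n\le\Gamma_n(k)$ and $kr\le d$. So the right side of (2) is at most

$$
Cd\big(\log(2+n/d)+\log d\big)+3\log(1/\delta).
$$

If $r=1$, the term $\log d$ can be dropped, because $k\log(nk)\le k\log(2+n/d)+3d$. Moreover, $\varepsilon u/2\ge C\log(2+u)$ once $u$ exceeds a large constant multiple of $\log(2/\varepsilon)/\varepsilon$. Taking $u=n/d$ verifies (2) and proves part 1.

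For part 2, let $\mathcal Q$ consist of the $k$-state models $Q$ with $D(P,Q)\ge\varepsilon$. If $\widehat P\in\mathcal Q$, then $P^i(X)\le\mathcal L_{\mathcal Q}(X)$. Apply (3) with $t=1$. ∎

### A.3 Proof of Theorem 2(1)

**Readers and writers.** Let $K_0=\lfloor k/26\rfloor$ and choose $L\ge1$ with $m^{L-1}\le K_0<m^L$. Put $g=\lfloor K_0/m^{L-1}\rfloor$ and $K=gm^{L-1}$, so that $K_0/2\le K\le K_0$. Split the alphabet into $g$ nonempty groups of size at most $2m/g$.

A *reader* emits $L$ uniform letters and ends in a state that records a label $u$. The label consists of the first $L-1$ letters and the group of the last one. The reader has two kinds of states:

- prefixes of length $1,\dots,L-1$, each of which emits its last letter;
- the $K$ labels, each of which emits a uniform letter from its group.

Prefixes are extended uniformly, and groups are chosen in proportion to their sizes.

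A *writer* is the mirror image. It is entered at a label $v$, made of a group and a suffix of length $L-1$. It emits a uniform letter from the group and then spells the suffix, remembering only the part still to be written. If $v$ is the label of a uniform word, the output is uniform.

Each device has at most $3K$ states, and each label has probability at most $2/K$.

**Lookups.** Let $\theta$ be a table of signs indexed by addresses $z=(u,v)$. Every state also carries a sign $\sigma$. A *lookup* emits uniform letters that encode an address $z$, and multiplies $\sigma$ by $\theta(z)$. It first runs a reader, which yields $u$, and continues as follows.

- If $m<k$, it moves from $(u,\sigma)$ to the writer state $(v,\sigma\theta(u,v))$, where $v$ is drawn as the label of a uniform word.
- If $m\ge k$, then $v$ is a single letter. The model chooses $\tau\in\{\pm1\}$ with probability $|\{v:\theta(u,v)=\tau\}|/m$. It moves to a state $(u,\tau,\sigma\tau)$, which emits a uniform letter from this set.

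In both cases the law $\pi$ of $z$ does not depend on $\theta$, and $\pi_*:=\max_z\pi(z)\le C/(kM)$.

**The alternatives.** Fix $\chi:[m]\to\{-1,0,1\}$ with sum zero and at most one zero value. Its mean square $\omega$ lies in $[2/3,1]$. A round of $P_\theta$ sets $\sigma=1$, performs two lookups, and emits a letter $y$ with probability $(1+\lambda\sigma\chi(y))/m$.

This uses at most $26K\le k$ states. The round length satisfies $\ell\le5L\le10/\Delta$. Set $\lambda^2=6\ell\varepsilon\le1$. Rounds are i.i.d., and their density with respect to the uniform law is

$$
1+\lambda\chi(y)\theta(z)\theta(z').
$$

Since $(\sqrt{1+\lambda}+\sqrt{1-\lambda})/2\le1-\lambda^2/8$, a round has affinity at most $1-\lambda^2/12$ with the uniform law. By (F2), $D(P_\theta,U)\ge\varepsilon$.

**Second moment.** Let $\bar P$ be the law of $R$ rounds when $\theta$ is uniformly random. For independent tables $\theta,\theta'$, put $Z=\sum_z\pi(z)\theta(z)\theta'(z)$. Then $\mathbb Ee^{tZ}\le e^{t^2\pi_*/2}$ for all $t$. Take $R=\lfloor1/(8\lambda^2\pi_*)\rfloor$, which is at least $2$ for $k\ge k_0$. With $G$ standard Gaussian,

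$$
\mathbb E_U\big[(\bar P/U)^2\big]=\mathbb E(1+\lambda^2\omega Z^2)^R\le\mathbb Ee^{R\lambda^2Z^2}=\mathbb Ee^{\sqrt{2R}\,\lambda GZ}\le(1-2R\lambda^2\pi_*)^{-1/2}\le\sqrt{4/3}.
$$

Thus $\mathrm{TV}(\bar P,U)<1/5$. By (F1),

$$
n^*(U,k,\varepsilon)>\ell R\ge\frac1{96\,\varepsilon\pi_*}\ge\frac{cd}{\varepsilon}.
$$

Deleting a uniform number in $\{0,\dots,\ell-1\}$ of initial letters makes each $P_\theta$ stationary and cannot increase total variation. So the bound holds for stationary alternatives too.

**Independence.** Let $\mathsf h$ be the Hellinger metric, so that $\mathsf h^2$ is one minus the affinity. Let $p$ be the law of a round and $q$ any distribution on letters. The first $\ell-1$ letters of $p$ are uniform, so

$$
\mathsf h^2(q^{\otimes\ell},U)\le2\mathsf h^2(q^{\otimes(\ell-1)},U)\le2\mathsf h^2(q^{\otimes\ell},p).
$$

The triangle inequality gives $\mathsf h^2(p,q^{\otimes\ell})\ge\mathsf h^2(p,U)/(1+\sqrt2)^2\ge\lambda^2/72$. By (F2), every $P_\theta$ is $\varepsilon/6$-far from every i.i.d. source. Since $U\in\mathcal I$, the same mixture proves the bound for $\mathcal I$. ∎

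### A.4 Proof of Theorem 2(2)

**The models.** We use only two letters, $0$ and $1$. Put

$$
J=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad T=k-2,\qquad\gamma=1-e^{-\varepsilon},\qquad p=\frac{2\gamma\log(20k)}T.
$$

For $k\ge k_0$ we have $p\le\gamma$. The reference $Q$ emits i.i.d. Bernoulli$(p)$ letters until it has emitted $J$ ones, and only zeros afterwards. Recording the count and the current letter takes $2J+1\le r$ states.

The alternative $P$ has a timer in $\{0,\dots,T\}$. Below $T$, with probability $p$ it emits $1$ and resets the timer to $0$. Otherwise it emits $0$ and advances the timer with probability $\gamma$. At $T$, it emits $1$ and resets. This takes $T+2=k$ states.

**Separation.** A word that is possible under $Q$ has at most $J$ ones, so there are at most $(n+1)^J$ such words. A path of $P$ that emits one of them advances the timer at most $T(J+1)$ times. Hence each word has polynomially many such paths. Each path has probability at most $(1-\gamma)^{n-J-T(J+1)}$. Therefore $\rho_n\le\mathrm{poly}(n)\,e^{-\varepsilon n/2}$ and $D(P,Q)\ge\varepsilon$.

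**Coupling.** Start the count and the timer at $0$, and let $n=\lfloor J/(10p)\rfloor$. Drive both models by one i.i.d. Bernoulli$(p)$ sequence.

The model $Q$ departs from this sequence only if it has more than $J$ ones. This has probability at most $np/J\le1/10$.

The model $P$ departs from it only if the timer reaches $T$. After any reset, this happens before the next reset with probability at most

$$
\Big(\frac\gamma{\gamma+p}\Big)^T\le e^{-Tp/(2\gamma)}=\frac1{20k}.
$$

The expected number of attempts is at most $1+np\le k$. The total variation distance is thus at most $3/20$. By (F1) and $\gamma\le\varepsilon$, we get $n^*\ge J/(10p)\ge ckr/(\varepsilon\log k)$. ∎

### A.5 Proof of Theorem 3

Fix $P=(A,F)$ and $x\in[m]^n$. The backward recursion is

$$
f_n\equiv1,\qquad g_t(j)=F(j,x_t)f_t(j),\qquad f_{t-1}(i)=\sum_jA(i,j)g_t(j),
$$

and $f_0(i)=P^i(x)$. Apply Lemma 3 to each row of $A$ with $\varphi_t=g_t$. Apply it to each row of $F$ with $\varphi_t=\mathbf 1\{\cdot=x_t\}$. This gives an HMM $\widetilde P$ with sparse rows. Let $\tilde f_t,\tilde g_t$ be its backward variables, and put $\zeta=(1-\eta)^{1+\alpha}$.

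We claim that $\tilde f_t\ge\zeta^{2(n-t)}f_t^\alpha$. This holds at $t=n$. If it holds at $t$, the choice of emission rows gives $\tilde g_t\ge\zeta^{2(n-t)+1}g_t^\alpha$. The choice of transition rows then gives the claim at $t-1$.

At $t=0$, raising to the power $b$ yields

$$
P^i(x)\le(1-\eta)^{-2n(1+b)}\widetilde P^i(x)^b\le e^{8\eta n}\widetilde P^i(x)^b .
$$

The model $\widetilde P$ depends on $x$, but it belongs to a fixed set of at most $M^{2ks}$ models with sparse rows. For each member of this set, Hölder's inequality gives $\sum_x\widetilde P^i(x)^b\le m^{(1-b)n}$. Summing over the set and over initial states,

$$
\sum_x\mathcal L_k(x)\le e^{8\eta n}\,k\,M^{2ks}\,m^{(1-b)n}.\qquad∎
$$

### A.6 Proof of Theorem 4

**Upper bound.** In Theorem 3, take $b=1-(\varepsilon-\Delta)/\log m$ and $\eta=\Delta/16$. Then

$$
(1-b)\log m+8\eta=\varepsilon-\Delta/2,\qquad M^b=eM^{1-\varepsilon/\log m},
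$$

and $s\le C\Delta^{-3}M^{1-\varepsilon/\log m}\log(2n)$. Condition (2) with $\delta=1/3$ holds if

$$
\Delta n/2\ge2ks\log M+\log k+B_n+2\log r+3\log3 .
$$

Since $1/\Delta\le\log_2M$, it suffices that $n\ge Ck(r+M^{1-\varepsilon/\log m})\log^5(2M)\log(2n)$. The stated length satisfies this when its constant is large enough.

**Lower bound.** Let $\varepsilon'=\varepsilon/\log m$ and $T=\lfloor\log_m(k/10)\rfloor$. If $T<2$, the claimed bound is below $1$, so assume $T\ge2$. Put $h=\lceil4\varepsilon'T\rceil$ and $L=T-h\ge1$.

Use readers and writers as in A.3, with labels that are whole words of length $L$. Each has at most $2m^L$ states, and there are $V=m^{2L}$ addresses. Replace the sign by an additive register in $\mathbb Z_m^h$. Let $\theta_1,\theta_2$ be independent uniform tables with values in $\mathbb Z_m^h$.

A round emits two uniform addresses $z,z'$ and then writes the $h$ letters $\theta_1(z)+\theta_2(z')$. This takes at most $8m^{L+h}+2m^h\le k$ states. A round is uniform on a fraction $m^{-h}$ of all words, so (F2) gives

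$$
D\ge\frac{h\log m}{4L+h}\ge\frac{h\log m}{4T}\ge\varepsilon .
$$

View $R=\lfloor V/4\rfloor$ rounds as the edges $(z,z')$ of a bipartite multigraph. If the graph is a forest, the $R$ sums are independent and uniform. To see this, remove leaves one at a time: the table entry at a leaf occurs in only one remaining sum.

A cycle of length $2j$ requires $2j$ independent coincidences among $2j$ edges. So a cycle exists with probability at most $\sum_{j\ge1}(R/V)^{2j}\le1/15$. The addresses have the same law under $U$, so the total variation distance is at most $1/15$. By (F1), $n^*\ge V/4$. Finally,

$$
V\ge m^{T(2-8\varepsilon')-2}\ge\frac{k^{2-8\varepsilon'}}{100m^4}.\qquad∎
$$

### A.7 Proof of Theorem 5

**Upper bounds.** The distribution $\mu=e^{-\Lambda_n}\mathcal L_k$ shows that $\mathrm{Red}_n\le\Lambda_n$, and $\mathcal L_k\le 1$ gives $\Lambda_n\le n\log m$.

Suppose $a>1$, and fix $b\in(0,1]$ with $b<a-1$. For each fixed $\eta$ we have $ks\log M=o(n)$. Theorem 3 therefore gives $\Lambda_n\le(1-b+o(1))\,n\log m$. Letting $b$ approach $\min\{1,a-1\}$ proves the upper bound in part 2.

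If $a>2-\varepsilon/\log m$, we can choose such a $b$ with $(1-b)\log m<\varepsilon$. For $r=1$ we have $B_n=o(n)$ and $\kappa_n=0$. Hence (2) holds with $\delta=e^{-\Omega(n)}$.

**A family of low-entropy models.** Let $a<2$ and fix $b$ with $(a-1)_+<b<1$. Let $L$ be the largest integer with $m^LL(L+1)\le k$. Put $K=m^L=k^{1-o(1)}$ and $S=\lceil K^b\rceil$. Draw independent uniform tables $\theta_1,\dots,\theta_L:[m]^L\times[S]\to[m]^L$.

A round of $P_\theta$ spells $L+1$ words. The word $W_0$ is uniform, and $W_j=\theta_j(W_{j-1},c_j)$ with $c_j$ uniform on $[S]$. The state records $j$, the current word and the position in it, so $k$ states suffice.

A round has length $\ell=L(L+1)$ and takes at most $KS^L=m^{(b+o(1))\ell}$ values. Writing $H$ for Shannon entropy, we obtain from this count, Cauchy–Schwarz and (F2) that

$$
H(X\mid\theta)\le(b+o(1))\,n\log m,\qquad D(P_\theta,U)\ge(1-b-o(1))\log m . \tag{4}
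$$

**Entropy of the mixture.** Let $q_j$ be the probability, averaged over $\theta$, that two given rounds have the same word $W_j$. The two rounds query the same entry of $\theta_j$ with probability $q_{j-1}/S$. Otherwise their words $W_j$ are independent and uniform. Hence $q_0=1/K$ and, by induction, $q_j\le q_{j-1}/S+1/K\le2/K$.

A given query was therefore made in an earlier round with probability at most $2n/(KS)=o(1)$. The answer to a new query is uniform given all earlier words and all choices $c_j$ made so far. The chain rule over the $\lfloor n/\ell\rfloor$ complete rounds gives

$$
H(X)\ge(1-o(1))\,n\log m. \tag{5}
$$

**Final calculations.** By (4) and (5), $\mathrm{Red}_n\ge I(\theta;X)\ge(1-b-o(1))\,n\log m$. Letting $b$ decrease to $(a-1)_+$ completes part 2.

If $a<2-\varepsilon/\log m$, choose $b<1-\varepsilon/\log m$. By (4), every $P_\theta$ is then $\varepsilon$-far from $U$ for large $k$. By (5), the mixture $\bar P$ satisfies $\mathrm{KL}(\bar P\|U)=o(n)$. For a test with power at least $1/2$ and level $\delta$, data processing gives

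$$
\tfrac12\log(1/\delta)-\log2\le\mathrm{KL}(\bar P\|U)=o(n).
$$

This completes part 1. ∎

## Appendix B: Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

Let $G_w=P_w\otimes Q_w$, a nonnegative matrix indexed by the $N=kr$ pairs of states. For $z=(i,j)$ we have $P^i(w)Q^j(w)=\sum_{z'}G_w(z,z')$.

**Loops.** Put $c_z(t)=\sum_{|w|=t}\sqrt{G_w(z,z)}$, with $c_z(0)=1$. Since $G_{ww'}(z,z)\ge G_w(z,z)G_{w'}(z,z)$, for all $t,u\ge1$ we have

$$
c_z(t)^u\le c_z(tu)\le\rho_{tu}(P,Q).
$$

Taking $u$-th roots and letting $u\to\infty$ gives $c_z(t)\le e^{-\varepsilon t/2}$. Also, Cauchy–Schwarz gives $\sum_{x\in[m]}\sqrt{G_x(z,z')}\le1$ for all $z,z'$.

**Decomposition.** Consider a path of $n$ steps from $y_1=z$. Follow it until its last visit to $y_1$. If steps remain, take one more, to a pair $y_2$. Follow the path until its last visit to $y_2$, and continue in this way.

This produces $q\le N$ distinct pairs $y_1,\dots,y_q$ and loop lengths $t_1,\dots,t_q\ge0$ with $\sum_at_a=n-q+1$. Call these data the *pattern* of the path. A pattern is determined by $y_2,\dots,y_q$ and the positions of the $q-1$ connecting steps. So there are at most $\sum_{q\le N}(nN)^{q-1}\le(nN)^N$ patterns.

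A pattern splits a word as $w=w_1x_1w_2\cdots x_{q-1}w_q$, with $|w_a|=t_a$. The paths with this pattern contribute at most

$$
\prod_{a\le q}G_{w_a}(y_a,y_a)\prod_{a<q}G_{x_a}(y_a,y_{a+1})
$$

to $P^i(w)Q^j(w)$. The square root of this product, summed over $w$, factorizes and is at most $\prod_ac_{y_a}(t_a)\le e^{-\varepsilon(n-N)/2}$. Subadditivity of the square root over patterns gives

$$
\rho_n(P,Q)\le(nN)^Ne^{-\varepsilon(n-N)/2}=e^{(B_n-\varepsilon n)/2}.\qquad∎
$$

### B.2 Proof of Lemma 2

Let $d_r=r(r+m)$. The *type* $\tau$ of a hidden path together with its output lists how often each transition and each emission occurs. It has $d_r$ entries that sum to $2n$. The number of types is therefore at most

$$
\binom{2n+d_r}{d_r}\le\big(e(1+2n/d_r)\big)^{d_r}=\frac{e^{\Gamma_n(r)}}{2r}.
$$

Under $Q$, the probability of the path and its output is a number $Q[\tau]$ that depends only on the type. Choose $Q_\tau\in\mathcal Q$ with $Q_\tau[\tau]\ge\frac12\sup_{Q\in\mathcal Q}Q[\tau]$. Let $N_\tau^j(x)$ count the hidden paths from $j$ that have type $\tau$ with output $x$. For every $Q\in\mathcal Q$,

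$$
Q^j(x)=\sum_\tau N_\tau^j(x)\,Q[\tau]\le2\sum_\tau N_\tau^j(x)\,Q_\tau[\tau]\le2\sum_\tau Q_\tau^j(x).\qquad∎
$$

### B.3 Proof of Lemma 3

Functions with $\sum_lp(l)\varphi_t(l)=0$ impose no constraint. Normalize the others so that $\sum_lp(l)\varphi_t(l)=1$, and put $W=(M/\eta)^b$. Let $\tilde p$ be the empirical distribution of $s$ independent draws from $p$, and let $\hat p=(1-\eta)\tilde p+\eta\cdot\mathrm{uniform}$.

**Case I** ($\max\varphi_t>W$). The uniform part alone gives $\sum_l\hat p(l)\varphi_t(l)^\alpha\ge(\eta/M)W^\alpha=1$.

**Case II** ($\max\varphi_t\le W$). The multiplicative Chernoff bound gives

$$
\Pr\Big(\sum_l\tilde p(l)\varphi_t(l)<1-\eta\Big)\le e^{-\eta^2s/(2W)}\le\frac1{2n}.
$$

Outside this event, Jensen's inequality gives $\sum_l\hat p(l)\varphi_t(l)^\alpha\ge(1-\eta)^{1+\alpha}$.

By a union bound, all $n$ inequalities hold together with probability at least $1/2$. A suitable $\hat p$ therefore exists. ∎
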